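# The Exact RIP-Based Recovery Threshold of Covariance-Assisted Matching Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Covariance-Assisted Matching Pursuit (CAMP) replaces the least-squares step of orthogonal matching pursuit by an estimate that uses a prior mean and covariance. In this letter, we determine how large the nonzero entries of a $K$-sparse signal must be for $K$ iterations of CAMP to find its support. For every positive definite covariance, every error in the prior mean and every $l_2$ noise bound, we give a threshold that is exact over all matrices, normalized or not, with restricted isometry constant $\delta_{K+1}\le\delta$, where $0<\delta<1/\sqrt{K+1}$. For unit-norm columns and $K\ge4$, we obtain a guarantee in the wider range $\delta<1/\sqrt K$, which cannot be enlarged. For such columns we also find the threshold under the worst covariance, up to a factor $1+O(K^{-1/2})$, when $\sqrt K\delta$ stays bounded away from 1. If, in addition, the noise is Gaussian and the coefficients follow the Gaussian prior, a magnitude of order $\sigma\sqrt{\log N}$ suffices with high probability, whatever the prior and the number of measurements.**

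***Index Terms*—Sparse recovery, Covariance-Assisted Matching Pursuit (CAMP), restricted isometry property (RIP), exact support recovery.**

## I. INTRODUCTION

In sparse recovery, one observes

$$y=Ax^*+e, \tag{1}$$

where $A\in\mathbb R^{M\times N}$ is known, $x^*$ has exactly $K<N$ nonzero entries, and $e$ is noise. Orthogonal matching pursuit (OMP) [1] builds the support of $x^*$ one index at a time. CAMP [2] selects indices in the same way, but uses a prior mean and covariance to estimate the selected coefficients. Its update can be read as a maximum a posteriori estimate [3].

Wang, Li, Rencker, Wang and Gu [4] analyzed CAMP through the restricted isometry property (RIP). Their main theorem assumes unit-norm columns, $\|e\|\le\epsilon$, and a prior mean within distance $E$ of the nonzero coefficients. With $\delta=\delta_{K+1}$, it requires every nonzero magnitude to be at least

$$\frac{2\delta(1-\delta)E+\big(1-\delta+(1+\delta)^{3/2}\big)\epsilon}{1-(2+\sqrt K)\delta}, \tag{2}$$

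which is meaningful for $\delta<1/(2+\sqrt K)$. Ge, Wang, Wen and Xian [5] later gave weaker sufficient conditions, and theirs is the closest earlier work known to us. We do not quote its constants, since our converse results apply to any condition expressed through $K,\delta,\epsilon,E$. We know of no earlier RIP guarantee for CAMP that is shown to be necessary, that depends on the covariance, or that goes beyond $\delta_{K+1}<1/\sqrt{K+1}$.

In this letter, we compute exactly what an inaccurate prior costs. Theorems 1 and 2 give the necessary and sufficient magnitude for each prior separately, over all matrices with $\delta_{K+1}\le\delta<1/\sqrt{K+1}$. Theorem 3 and Corollary 2 treat unit-norm columns, the setting of [4], where we obtain the sharp range of $\delta$ and an asymptotically exact magnitude. Theorem 4 treats Gaussian noise for such columns.

## II. PRELIMINARY

### A. Notations

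The columns of $A$ are $a_i$, and index sets used as subscripts select entries, columns or principal submatrices. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf 1_T$ for the indicator vector of $T$, and $\mathbf 1_j$ for that of $\{j\}$. Let $\Omega=\operatorname{supp}(x^*)$ and $x_{\min}=\min_{i\in\Omega}|x_i^*|$. For $S\subsetneq\Omega$, we always put $T=\Omega\setminus S$ and $k=|T|$. Columns are normalized only where stated.

### B. OMP and RIP-based Analysis

The restricted isometry constant $\delta_n$ is the least number such that $\|A_U^TA_U-I\|\le\delta_n$ whenever $|U|\le n$. Throughout,

$$\delta_{K+1}\le\delta,\qquad 0<\delta<1,\qquad c=\sqrt{1-\delta^2}.$$

Mo [6] proved that $\delta_{K+1}<1/\sqrt{K+1}$ is sharp for noiseless OMP. Under this condition, Wen et al. [7] showed that $x_{\min}>2\epsilon/(1-\sqrt{K+1}\,\delta_{K+1})$ suffices in noise, and [8] refined this bound. For orthogonal least squares with unit-norm columns, Kim, Wang and Shim [9] found the sharp condition $\delta_{K+1}<1/\omega_K$, where

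$$\omega_1=1,\quad \omega_2=\tfrac32,\quad \omega_3=\tfrac74,\quad \omega_K=\sqrt K\ \ (K\ge4).$$

We need two consequences of the RIP. The first involves the quadratic form

$$Q_\nu(g,w)=\|g\|^2-2\nu g^Tw+c^2\|w\|^2=\|g-\nu w\|^2-(\nu^2-c^2)\|w\|^2 ,$$

which is a sum over coordinates.

**Lemma 1.** Let $|U|\le K+1$ and $g=A_U^T(A_Uw+e)$. For every $\nu>1$,

$$Q_\nu(g,w)\le\frac{\nu^2-c^2}{2(\nu-1)}\|e\|^2 .$$

*Proof:* Put $G=A_U^TA_U$ and $W=[\,G-\nu I,\ \sqrt{2(\nu-1)}\,A_U^T\,]$. Then

$$WW^T=(G-I)^2+(\nu^2-1)I\preceq(\nu^2-c^2)I .$$

The claim follows because $W$ maps $\big(w,\ e/\sqrt{2(\nu-1)}\big)$ to $g-\nu w$. ∎

The second is a quantitative form of the first-iteration estimate in [9].

**Lemma 2.** If $A$ has unit-norm columns and $j\notin\Omega$, then

$$\frac{\|Ax^*\|^2}{\sqrt K\|x^*\|}-|a_j^TAx^*|\ge(1-\omega_K\delta)\frac{\|x^*\|}{\sqrt K}.$$

*Proof:* Take $\|x^*\|=1$, and put $p=1-\|Ax^*\|^2$ and $q=|a_j^TAx^*|$. By the RIP, $\left[\begin{smallmatrix}-p&q\\ q&0\end{smallmatrix}\right]$ has norm at most $\delta$. Hence $q\le\delta$ and $q^2\le\delta(\delta-p)$, so

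$$p+\sqrt Kq\le\delta-q^2/\delta+\sqrt Kq .$$

On $0\le q\le\delta$, the right side is at most $(1+K/4)\delta$ for $K=2,3$, and at most $\sqrt K\delta$ for $K\ge4$. For $K=1$ we have $p=0$. In all cases $p+\sqrt Kq\le\omega_K\delta$, which is the claim. ∎

### C. Covariance-Assisted Matching Pursuit (CAMP)

CAMP is given a mean $\mu$, a positive definite covariance $\Lambda$ and a parameter $\sigma>0$. Put $\Gamma_S=\sigma^2(\Lambda_S)^{-1}$.

> **Algorithm 1** (CAMP). Start with $S=\emptyset$ and $r_\emptyset=y$, and repeat $K$ times:
> 1. Add to $S$ an index $j\notin S$ that maximizes $|a_j^Tr_S|$.
> 2. Compute $x^S=(A_S^TA_S+\Gamma_S)^{-1}(A_S^Ty+\Gamma_S\mu_S)$.
> 3. Set $r_S=y-A_Sx^S$.

We say that CAMP *succeeds* if it ends with $S=\Omega$ however ties are resolved. The *prior error* is $d=x^*_\Omega-\mu_\Omega$. No relation between $\sigma$ and $e$ is assumed before Section IV-C.

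Call $S\subsetneq\Omega$ *unsafe* if some $j\notin\Omega$ satisfies $|a_j^Tr_S|\ge\max_{i\in T}|a_i^Tr_S|$. By induction, CAMP succeeds if no proper subset of $\Omega$ is unsafe.

## III. ANALYSIS OF CAMP

Fix $S\subsetneq\Omega$ and let $u=x_S^*-x^S$. Then $r_S=A_Su+A_Tx_T^*+e$, and the update of CAMP is equivalent to

$$A_S^Tr_S=\Gamma_S(d_S-u), \tag{3}$$

as in [4, eq. (19)]. Unlike the OMP residual, $r_S$ need not be orthogonal to the selected columns. The analysis in [4] handles this by bounding $\|u\|$. We instead eliminate $u$ exactly.

For $\nu\ge1$, define

$$B_\nu=\Gamma_S^2+2\nu\Gamma_S+c^2I,\qquad P_S(\nu)=\|B_\nu^{-1/2}\Gamma_Sd_S\|, \tag{4}$$

with $P_\emptyset=0$, and let $P=\max_{S\subsetneq\Omega}P_S(1)$. Along an eigenvector of $\Gamma_S$ with eigenvalue $t$, the prior error is damped by the factor $t/\sqrt{t^2+2\nu t+c^2}$. Thus $P_S(\nu)\le P_S(1)\le\|d\|$, and the effect of a given error vanishes as the prior becomes diffuse.

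**Lemma 3.** For $\nu\ge1$ and $f\in\mathbb R^S$,

$$\min_u Q_\nu(f-\Gamma_Su,\,u)=-(\nu^2-c^2)f^TB_\nu^{-1}f .$$

*Proof:* The objective equals $\|f\|^2-2u^T(\Gamma_S+\nu I)f+u^TB_\nu u$. Its minimum is $\|f\|^2-f^T(\Gamma_S+\nu I)^2B_\nu^{-1}f$, and $(\Gamma_S+\nu I)^2=B_\nu+(\nu^2-c^2)I$. ∎

**Lemma 4.** Suppose that $\|e\|\le\epsilon$ and $S$ is unsafe. Then, for every $\nu>1$,

$$\Big(c^2-\frac{k\nu^2}{k+1}\Big)\|x_T^*\|^2\le(\nu^2-c^2)\Big(P_S(\nu)^2+\frac{\epsilon^2}{2(\nu-1)}\Big). \tag{5}$$

Moreover,

$$\frac{\|x_T^*\|}{\sqrt{k+1}}\le\delta\sqrt{\|x_T^*\|^2+P_S(1)^2}+c\epsilon . \tag{6}$$

*Proof:* Let $j$ witness that $S$ is unsafe. On $U=S\cup T\cup\{j\}$, put $w=(u,x_T^*,0)$ and $g=A_U^Tr_S$. By (3) and Lemma 3, the coordinates in $S$ contribute at least $-(\nu^2-c^2)P_S(\nu)^2$ to $Q_\nu(g,w)$. Since $g_j^2\ge\|g_T\|^2/k$, the other coordinates contribute at least

$$\frac{k+1}{k}\|g_T\|^2-2\nu g_T^Tx_T^*+c^2\|x_T^*\|^2\ge\Big(c^2-\frac{k\nu^2}{k+1}\Big)\|x_T^*\|^2 .$$

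Lemma 1 now gives (5).

For (6), put $X^2=\|x_T^*\|^2+P_S(1)^2$ and $z=2(\nu-1)$. We have $1-c^2/\nu^2\le\delta^2+c^2z$, so rearranging (5) gives

$$\frac{\|x_T^*\|^2}{k+1}\le(\delta^2+c^2z)\Big(X^2+\frac{\epsilon^2}{z}\Big).$$

The infimum of the right side over $z>0$ is $(\delta X+c\epsilon)^2$. ∎

## IV. EXACT SUPPORT RECOVERY VIA CAMP

### A. $l_2$ Bounded Noise

When $\delta<1/\sqrt{k+1}$, the interval $1<\nu<c\sqrt{1+1/k}$ is nonempty. On this interval, define

$$\Phi_S(\nu)=\frac{\nu^2-c^2}{k\big(c^2-\frac{k\nu^2}{k+1}\big)}\Big(P_S(\nu)^2+\frac{\epsilon^2}{2(\nu-1)}\Big),\qquad m_S=\inf_\nu\sqrt{\Phi_S(\nu)} . \tag{7}$$

If $\epsilon=0$, the infimum is the limit as $\nu\downarrow1$, so

$$m_S=\delta P_S(1)\sqrt{\frac{k+1}{k\,(1-(k+1)\delta^2)}} . \tag{8}$$

Indeed, $(\nu^2-c^2)/(t+\nu)^2$ increases with $\nu$ for each $t>0$, and hence so does $(\nu^2-c^2)/(t^2+2\nu t+c^2)$.

**Theorem 1.** Suppose that $\delta_{K+1}\le\delta<1/\sqrt{K+1}$ and $\|e\|\le\epsilon$. Then CAMP succeeds if

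$$x_{\min}>m^*:=\max_{S\subsetneq\Omega}m_S . \tag{9}$$

*Proof:* If $S$ is unsafe, then (5) and $\|x_T^*\|^2\ge kx_{\min}^2$ give $x_{\min}\le m_S$. ∎

The threshold cannot be lowered for any covariance or prior error.

**Theorem 2.** Fix $K\ge1$, $0<\delta<1/\sqrt{K+1}$, $\epsilon\ge0$, $\sigma>0$, $\Lambda_\Omega\succ0$ and $d\in\mathbb R^K$. For every $0\le m'<m^*$, there are a matrix with $\delta_{K+1}=\delta$, a noise vector with $\|e\|=\epsilon$, a signal with $x_{\min}>m'$, and a mean with prior error $d$, for which CAMP selects a wrong index however ties are resolved.

*Proof:* Take $\Omega=\{1,\dots,K\}$ and $j=N=K+1$. Let $S$ attain the maximum in (9), and write $m=m_S>0$.

*Step 1: the extremal correlations.* Consider all pairs

$$w=(u,\ m\mathbf 1_T,\ 0),\qquad g=\big(\Gamma_S(d_S-u),\ z\mathbf 1_T,\ z\big),$$

with $u\in\mathbb R^S$ and $z\in\mathbb R$. By Lemma 3, the minimum of $Q_\nu$ over these pairs is

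$$-(\nu^2-c^2)P_S(\nu)^2+km^2\Big(c^2-\frac{k\nu^2}{k+1}\Big), \tag{10}$$

and it is attained with $z=\nu km/(k+1)>0$.

Suppose first that $\epsilon>0$. Then $\Phi_S$ tends to infinity at both ends of its interval, so it has a minimizer $\nu_0$. The function

$$H(\nu)=\frac{(\nu^2-c^2)\epsilon^2}{2(\nu-1)}-\min Q_\nu=k\Big(c^2-\frac{k\nu^2}{k+1}\Big)\big(\Phi_S(\nu)-m^2\big)$$

satisfies $H(\nu_0)=H'(\nu_0)=0$. Fix the pair $(g,w)$ that minimizes $Q_{\nu_0}$. Replacing $\min Q_\nu$ by $Q_\nu(g,w)$ gives a smooth function that is at most $H$ and equals $H$ at $\nu_0$. Its value and derivative therefore vanish at $\nu_0$.

From now on, write $\nu=\nu_0$ and

$$\tau=\nu-1,\qquad D=\nu^2-c^2=\tau^2+2\tau+\delta^2,\qquad q=g-\nu w .$$

The two vanishing conditions read

$$\|q\|^2=D\Big(\|w\|^2+\frac{\epsilon^2}{2\tau}\Big),\qquad q^Tw=\frac{(\delta^2-\tau^2)\epsilon^2}{4\tau^2}-\nu\|w\|^2 . \tag{11}$$

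Substituting them gives

$$\|Dw+\tau q\|^2-\delta^2\|q\|^2=D\|w\|^2\,(D-2\tau\nu+\tau^2-\delta^2)=0 . \tag{12}$$

If $\epsilon=0$, take instead $\nu=1$, $\tau=0$, $D=\delta^2$ and the pair that minimizes $Q_1$. By (8), the value (10) is zero. Hence $\|q\|=\delta\|w\|$, and the left side of (12) vanishes again.

*Step 2: the matrix and the noise.* By (12), the vectors $q$ and $(Dw+\tau q)/\delta$ have equal norms. Let $R$ be the Householder reflection that exchanges them, or $R=I$ if they coincide. Set

$$G=I+\delta R,\qquad A=G^{1/2},\qquad e=\frac{2\tau}{D}Aq .$$

Then $\delta_{K+1}=\delta$, $G^2=2G-c^2I$ and $Gq=\nu q+Dw$. If $\epsilon=0$, then $e=0$. Otherwise (11) gives

$$\|e\|^2=\frac{4\tau^2}{D^2}\big(\nu\|q\|^2+Dq^Tw\big)=\epsilon^2 .$$

Since $w=(G-\nu I)q/D$, we also have

$$A^T(Aw+e)=\frac{(G^2-\nu G+2\tau G)q}{D}=\frac{(\nu G-c^2I)q}{D}=q+\nu w=g .$$

Take $x_T^*=m\mathbf 1_T$, any $x_S^*$ with nonzero entries, and $\mu_\Omega=x_\Omega^*-d$. The vector $u$ solves (3), whose solution is unique. Hence $A^Tr_S=g$, and $j$ ties with every index of $T$.

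*Step 3: breaking the tie.* Replace $x_T^*$ by $(m-\theta)\mathbf 1_T$ with $\theta>0$, keeping $A$, $e$ and $d$. By linearity, the correlations become $g-\theta g^\circ$. Here $g^\circ=Gw^\circ$, with $w^\circ=(u^\circ,\mathbf 1_T,0)$, is the correlation vector for the data $x_T^*=\mathbf 1_T$, $e=0$, $d=0$.

The matrix $G$ commutes with permutations of $T$, so $g_T^\circ=z^\circ\mathbf 1_T$. By (3),

$$kz^\circ=(w^\circ)^TGw^\circ+(u^\circ)^T\Gamma_Su^\circ>0 .$$

For these data, (6) shows that $S$ is not unsafe, so $|g_j^\circ|<z^\circ$. Thus $z-\theta g_j^\circ>z-\theta z^\circ>0$ for small $\theta$, and $j$ strictly beats every index of $T$. Fix such a $\theta<m-m'$.

*Step 4: reaching $S$.* If $S\ne\emptyset$, put $x_S^*=L\mathbf 1_S$. Regard $y$ as a measurement of $x_S^*$ with noise $A_Tx_T^*+e$. Neither this noise nor $d_S$ depends on $L$. By Theorem 1 with support $S$, the first $|S|$ iterations select $S$ once $L>m$ is large enough. The residual $r_S$ does not depend on $L$, so the next iteration selects $j$. ∎

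The examples in this letter are square. A direct sum with a wide matrix having $\delta_{K+1}\le\delta$ turns them into examples with $M<N$.

When only bounds on the prior are known, the maximum over subsets reduces to $K$ scalar minimizations.

**Corollary 1.** Let $\delta<1/\sqrt{K+1}$ and $\|e\|\le\epsilon$.

1. CAMP succeeds if
$$x_{\min}>\frac{\sqrt2\,(c\epsilon+\delta P)}{1-\sqrt{K+1}\,\delta}. \tag{13}$$
2. In each of the following classes of priors, $P_S(\nu)\le p(\nu)$. The least threshold valid for the whole class is (9) with $P_S$ replaced by $p$ for every nonempty $S$.
   - (a) $\|d\|\le E$ and $\Lambda_\Omega\succeq(\sigma^2/\gamma)I$, with $p(\nu)^2=\gamma^2E^2/(\gamma^2+2\nu\gamma+c^2)$.
   - (b) $\|d\|\le E$ and $\Lambda$ arbitrary, with $p(\nu)=E$.
   - (c) $\sigma^2d^T\Lambda_\Omega^{-1}d\le\rho^2$, with $p(\nu)^2=\rho^2/(2(\nu+c))$.

*Proof:* If $S$ is unsafe, then (6) and $(k+1)/k\le2$ give

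$$\big(1-\sqrt{k+1}\,\delta\big)x_{\min}\le\sqrt2\,(c\epsilon+\delta P), \tag{14}$$

provided $\delta<1/\sqrt{k+1}$. This proves part 1.

In (a), we have $\Gamma_S\preceq\gamma I$, and $t^2/(t^2+2\nu t+c^2)$ increases with $t$. Thus $P_S\le p$. Take $\Lambda_\Omega=(\sigma^2/\gamma)I$ and $d=E\mathbf 1_i$ for some $i\in\Omega$. Then $P_S=p$ for all $S$ containing $i$, and such sets have every size from 1 to $K-1$. Theorem 2 gives exactness.

Case (b) follows by letting $\gamma\to\infty$. The convergence of $p(\nu)$ to $E$ is uniform on $1<\nu<\sqrt2$.

In (c), use $t/(t^2+2\nu t+c^2)\le1/(2(\nu+c))$ and

$$d_S^T(\Lambda_S)^{-1}d_S=\max_{\operatorname{supp}(v)\subseteq S}\big(2v^Td-v^T\Lambda_\Omega v\big)\le d^T\Lambda_\Omega^{-1}d .$$

Equality holds for $\Lambda_\Omega=(\sigma^2/c)I$, $d=(\rho/\sqrt c)\mathbf 1_i$ and $S\ni i$. ∎

Whenever its denominator is positive, (2) is at least $2(\epsilon+\delta E)/(1-\sqrt{K+1}\,\delta)$. Hence (13) already implies the main theorem of [4], and the gain can be large. For $K=100$, $\delta=0.08$ and $\epsilon=0$, condition (2) asks for $3.68E$. By (8), the exact threshold is about $0.134E$ for arbitrary covariances, and about $0.0122E$ in class (a) with $\gamma=0.1$.

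### B. Unit-Norm Columns

Only the first iteration requires $\delta<1/\sqrt{K+1}$ in Theorem 1. Normalization relaxes this requirement.

**Theorem 3.** Suppose that $A$ has unit-norm columns, $\delta_{K+1}\le\delta<1/\omega_K$ and $\|e\|\le\epsilon$. Then CAMP succeeds if $x_{\min}>m_S$ for all nonempty $S\subsetneq\Omega$ and

$$x_{\min}>\frac{\sqrt{(1+\delta)(1+1/K)}\;\epsilon}{1-\omega_K\delta}. \tag{15}$$

It also succeeds if $x_{\min}>(2\epsilon+\sqrt2\,\delta P)/(1-\omega_K\delta)$.

*Proof:* For nonempty $S$, we have $\sqrt{k+1}\le\sqrt K\le\omega_K$. So $m_S$ is defined, and an unsafe $S$ gives both $x_{\min}\le m_S$ and (14).

Suppose that $\emptyset$ is unsafe with witness $j$, and put $g=A^Ty$. Let $v=x^*/(\sqrt K\|x^*\|)-\varsigma\mathbf 1_j$, where $\varsigma\in\{\pm1\}$ and $\varsigma g_j=|g_j|$. Since $\|x^*\|_1\le\sqrt K\|x^*\|$, we have $v^Tg\le0$. On the other hand, Lemma 2 and $\|Av\|^2\le(1+\delta)(1+1/K)$ give

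$$v^Tg\ge(1-\omega_K\delta)x_{\min}-\sqrt{(1+\delta)(1+1/K)}\;\epsilon ,$$

which contradicts (15). The last condition of the theorem implies (15) and excludes (14). ∎

The range of $\delta$ is sharp. For $K\ge2$ and $1/\omega_K\le\delta<1$, the proof of [9, Theorem 2] gives a unit-norm matrix with $\delta_{K+1}=\delta$ and a $K$-sparse signal whose noiseless measurement has a maximal correlation outside the support. The first selection of CAMP depends on neither the prior nor the scale of the signal, so no magnitude condition can help there.

We next identify the correct replacement for (2) under the hypotheses of [4]. Let $m_{\rm u}$ be the least number such that $x_{\min}>m_{\rm u}$ guarantees success for all unit-norm matrices with $\delta_{K+1}\le\delta$, all $\|e\|\le\epsilon$, all $\|d\|\le E$, and all $\sigma$ and $\Lambda$.

**Corollary 2.** Fix $0<s<1$. As $K\to\infty$, uniformly in $0<\delta\le s/\sqrt K$ and $\epsilon,E\ge0$,

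$$m_{\rm u}=\big(1+O(K^{-1/2})\big)\max\left\{\sqrt2\,(\epsilon+\delta E),\ \frac{\epsilon+\delta\sqrt{K\epsilon^2+(1-K\delta^2)E^2}}{1-K\delta^2}\right\}.$$

*Proof:* The second entry of the maximum is the fixed point $m_1$ of $\psi(m)=\delta\sqrt{Km^2+E^2}+\epsilon$. Since $\psi$ is $s$-Lipschitz, for $0<\lambda<1/s$ the fixed point $m_\lambda$ of $\lambda\psi$ satisfies

$$|m_\lambda-m_1|\le\frac{|\lambda-1|}{1-\lambda s}\,m_1 . \tag{16}$$

*Upper bound.* Write $m=x_{\min}$. The map $X\mapsto X/\sqrt{k+1}-\delta\sqrt{X^2+E^2}$ is increasing for $k\le K-1$. By (6), a nonempty unsafe set therefore forces

$$F(k):=m\sqrt{k/(k+1)}-\delta\sqrt{km^2+E^2}-\epsilon\le0 .$$

The function $F$ is concave in $\sqrt k$, so it suffices to ensure $F(1)>0$, $F(K-1)>0$ and (15). The first holds if $m>\sqrt2(\epsilon+\delta E)/(1-\sqrt2\delta)$. The other two hold if $m>\lambda\psi(m)$, where

$$\lambda=\max\big\{(1-1/K)^{-1/2},\ \sqrt{(1+\delta)(1+1/K)}\big\}=1+O(K^{-1/2}).$$

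Now apply (16).

*Lower bound.* We give two examples with $j=K+1$, $A=G^{1/2}$, $1\in S$, $d=E\mathbf 1_1$, $x_T^*=m\mathbf 1_T$ and $\Gamma_S=\gamma I$. In both, $G$ has unit diagonal and $\|G-I\|=\delta$. As $\gamma\to\infty$, (3) gives $u\to d_S$, so the correlations tend to $g=Gw+Ae$ with $w=E\mathbf 1_1+m\mathbf 1_T$. A strict failure in this limit persists for large $\gamma$, and $S$ is then reached as in Step 4 above.

First take $T=\{K\}$, $v=(\mathbf 1_K-\mathbf 1_j)/\sqrt2$, and

$$G=I-\delta(\mathbf 1_1v^T+v\mathbf 1_1^T),\qquad e=-\epsilon Av .$$

Then $\|e\|=\epsilon$, $g_j=(\epsilon+\delta E)/\sqrt2$ and $g_K=m-g_j$. CAMP fails if $0<m<\sqrt2(\epsilon+\delta E)$.

The second example adapts the matrix of Mo and Shen [10]. Take $S=\{1\}$, $b=w/\|w\|$, and

$$G=I+\delta(b\mathbf 1_j^T+\mathbf 1_jb^T),\qquad e=c\epsilon A^{-1}\mathbf 1_j .$$

Since $(G^{-1})_{jj}=1/c^2$, we have $\|e\|=\epsilon$. Also $g=w+(\delta\|w\|+c\epsilon)\mathbf 1_j$. CAMP fails if $0<m<\delta\sqrt{(K-1)m^2+E^2}+c\epsilon$, and in particular if $0<m<\sqrt{1-1/K}\,\psi(m)$. Apply (16) again. ∎

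### C. Gaussian Noise

The Gaussian result in [4] inserts $\epsilon\approx\sigma\sqrt M$ into (2). Bounding the correlations $A^Te$ instead, as Cai and Wang [11] do for OMP, removes $M$. Lemma 3 then removes the prior as well when the prior is correct.

**Theorem 4.** Suppose that $A$ has unit-norm columns, $\delta_{K+1}\le\delta<1/\omega_K$ and $e\sim\mathcal N(0,\sigma^2I)$. Fix $0<\alpha<1$, and put $\ell(n)=\sqrt{2\log(n/\alpha)}$ and $\kappa=\sqrt K+\ell(1)$.

1. For a fixed signal, CAMP succeeds with probability at least $1-3\alpha$ if
$$x_{\min}>\frac{\sigma\big(\ell(N)+\ell(K)+\sqrt6\,\delta\kappa\big)+\sqrt2\,\delta P}{1-\omega_K\delta}.$$
2. Let $\Omega$ be fixed and $x_\Omega^*\sim\mathcal N(\mu_\Omega,\Lambda_\Omega)$. The probability that CAMP does not succeed while
$$x_{\min}>\frac{\sigma\big(\ell(N)+\ell(K)+4\delta\kappa\big)}{1-\omega_K\delta} \tag{17}$$
holds is at most $4\alpha$.

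*Proof:* Let $\eta=A^Te$. We use two standard bounds. A standard normal variable exceeds $t$ in absolute value with probability at most $e^{-t^2/2}$. The norm of a standard normal vector in $\mathbb R^K$ exceeds $\sqrt K+t$ with probability at most $e^{-t^2/2}$ [12, Theorem 5.6]. Thus, with probability at least $1-3\alpha$,

$$\|\eta_{\Omega^c}\|_\infty\le\sigma\ell(N),\qquad\|\eta_\Omega\|_\infty\le\sigma\ell(K),\qquad\|\eta_\Omega\|\le\sqrt{1+\delta}\,\sigma\kappa .$$

Work on this event and put $\xi=\sigma(\ell(N)+\ell(K))$. Since $\|A_\Omega^TAx^*\|_\infty\ge\|Ax^*\|^2/(\sqrt K\|x^*\|)$, Lemma 2 shows that $\emptyset$ can be unsafe only if $(1-\omega_K\delta)x_{\min}\le\xi$.

Now let a nonempty $S$ be unsafe with witness $j$. Then $K\ge2$, so $\delta<2/3$. With $U$ and $w$ as in Lemma 4, put $h=A_U^TA_Uw$. The RIP gives $Q_1(h,w)\le0$, and (3) gives $h_S=f-\Gamma_Su$ with $f=\Gamma_Sd_S-\eta_S$. By Lemma 3,

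$$\|h_T-x_T^*\|^2+h_j^2\le\delta^2\big(\|x_T^*\|^2+Z^2\big),$$

where

$$Z=\|B_1^{-1/2}f\|\le P+\|\eta_\Omega\|/c\le P+\sqrt3\,\sigma\kappa .$$

Since $S$ is unsafe, $|h_i|\le|h_j|+\xi$ for all $i\in T$. The triangle and Cauchy–Schwarz inequalities give

$$\|x_T^*\|\le\|x_T^*-h_T\|+\sqrt k\,|h_j|+\sqrt k\,\xi\le\sqrt{k+1}\,\delta\,(\|x_T^*\|+Z)+\sqrt k\,\xi .$$

As $\sqrt{k+1}\le\omega_K$, we obtain $(1-\omega_K\delta)x_{\min}\le\xi+\sqrt2\,\delta Z$. This proves part 1.

In part 2, $d^T\Lambda_\Omega^{-1}d\le\kappa^2$ with probability at least $1-\alpha$. The bound $P_S\le p$ for class (c) of Corollary 1, whose proof holds for all $\delta<1$, then gives $\sqrt2P\le\sigma\kappa$. The preceding argument is deterministic on these events, and $\sqrt6+1<4$. ∎

Since $\delta\sqrt K<1$, the numerator of (17) is of order $\sigma\sqrt{\log(N/\alpha)}$. It involves none of $M$, $\mu$ and $\Lambda$.

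## V. CONCLUSION

We have determined the magnitude threshold of CAMP exactly, for each covariance and prior error, over all matrices with $\delta_{K+1}\le\delta<1/\sqrt{K+1}$. The prior enters only through the damped error (4). For unit-norm columns, the admissible range of $\delta$ is sharp, and the threshold under the worst covariance is asymptotically exact when $\sqrt K\delta$ stays bounded away from 1. We have not determined the exact unit-norm threshold for finite $K$, and the Gaussian conditions are proved only to be sufficient.

## REFERENCES

[1] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 53, no. 12, pp. 4655–4666, 2007.

[2] A. Adler, "Covariance-assisted matching pursuit," *IEEE Signal Process. Lett.*, vol. 23, no. 1, pp. 149–153, 2016.

[3] L. Rencker, W. Wang, and M. D. Plumbley, "A greedy algorithm with learned statistics for sparse signal reconstruction," in *Proc. ICASSP*, 2017.

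[4] J. Wang, G. Li, L. Rencker, W. Wang, and Y. Gu, "A RIP-based performance guarantee of covariance-assisted matching pursuit," *IEEE Signal Process. Lett.*, vol. 25, 2018.

[5] H. Ge, L. Wang, J. Wen, and J. Xian, "An RIP condition for exact support recovery with covariance-assisted matching pursuit," *IEEE Signal Process. Lett.*, vol. 26, 2019.

[6] Q. Mo, "A sharp restricted isometry constant bound of orthogonal matching pursuit," arXiv:1501.01708, 2015.

[7] J. Wen, Z. Zhou, J. Wang, X. Tang, and Q. Mo, "A sharp condition for exact support recovery with orthogonal matching pursuit," *IEEE Trans. Signal Process.*, vol. 65, 2017; arXiv:1512.07248.

[8] C. Liu, Y. Fang, and J. Liu, "Some new results about sufficient conditions for exact support recovery of sparse signals via orthogonal matching pursuit," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[9] J. Kim, J. Wang, and B. Shim, "On the fundamental recovery limit of orthogonal least squares," arXiv:1910.10976, 2019.

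[10] Q. Mo and Y. Shen, "A remark on the restricted isometry property in orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, pp. 3654–3656, 2012.

[11] T. T. Cai and L. Wang, "Orthogonal matching pursuit for sparse signal recovery with noise," *IEEE Trans. Inf. Theory*, vol. 57, no. 7, pp. 4680–4688, 2011.

[12] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
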